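\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\s}{\mathbf{s}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}

\title{The Cost of Context Size in Structure Learning\\
for Sparse Context-Specific Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score-based learning of a CStree requires summing and maximizing a score over all stagings whose contexts involve at most $\beta$ of $p$ candidate variables.
Rios, Markham and Solus did this for $\beta\le2$ by enumeration and left larger $\beta$ open.
We determine the complexity of both tasks, up to a factor $O(\log\beta)$ in the exponent.
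For binary variables, we give an exact algorithm whose exponent of $p$ is $O(2^\beta\log\beta/\beta)$, whereas enumeration has exponent $2^\beta-1$.
Conversely, under the Exponential Time Hypothesis every algorithm has exponent $\Omega(2^\beta/\beta)$, even if it only approximates the score very crudely.
The corresponding exponent for directed acyclic graphs and for decision trees is $O(\beta)$.
When $\beta$ is part of the input, both tasks are NP-hard even if the full contingency table is supplied.
The algorithm rests on a new separator theorem for partitions of a cube into subcubes, and it applies to all finite state spaces.
\end{abstract}

\noindent\emph{Keywords:} structure learning, context-specific graphical model, CStree, staged tree, subcube partition, treewidth, Exponential Time Hypothesis.

\section{Introduction}

This paper concerns the computational cost of learning context-specific conditional independence relations from categorical data.
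In a CStree model \cite{DS}, the variables are ordered, and the outcomes of the predecessors of each variable $Y$ are partitioned into \emph{stages}.
A stage consists of the outcomes that agree with a context $\mathbf X_S=\mathbf x_S$, and $Y$ has one conditional distribution on each stage.
The partition is called a \emph{staging}.

Rios, Markham and Solus \cite{RMS} introduced the sparsity assumption $|S|\le\beta$ and built on it a scalable learning method, CSlearn.
The method needs two things for each variable.
The first is the sum of the scores of all stagings, which drives a Markov chain on the orderings.
The second is a staging of highest score.
For $\beta\le2$ they obtain both by listing the stagings.
They identify larger $\beta$ as the route to denser models, and suggest $\beta\le10$ as a target.

How the cost grows with $\beta$ is not evident.
With $p$ binary candidate variables there are about $p^{2^\beta-1}$ stagings \cite{Tar}.
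However, almost all of them are obtained by recursively splitting on one variable at a time.
The best staging of this kind is found in time $p^{O(\beta)}$ by dynamic programming over contexts, because the two sides of a split can be optimized separately.
One might therefore hope that sparse CStrees cost about as much as directed acyclic graphs with at most $\beta$ parents per node.
The following example shows the obstacle.

\begin{example}\label{ex:five}
A patient attends one of two hospitals, $H=0$ or $H=1$, and receives two tests $U$ and $V$.
Consider the five contexts
\[
\{H=0,U=0\},\qquad \{H=1,V=0\},\qquad \{U=1,V=1\},
\]
\[
\{H=0,U=1,V=0\},\qquad \{H=1,U=0,V=1\}.
\]
They form a staging.
Each hospital has a test whose negative result settles the prognosis, and patients with two positive results have the same prognosis at both hospitals.
Now suppose that $U$ and $V$ are to be selected from many candidate tests.
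The third stage is shared by the two hospitals, so its score couples the two selections.
\end{example}

We show that such couplings can be assembled into a routing network with $\Omega(2^\beta)$ nodes inside a single staging.
We also show that no staging couples its variables much more strongly than this network does.
Together these facts determine the complexity of scoring.
For binary variables, and assuming the Exponential Time Hypothesis (ETH) for the lower bound, the best exponent $e(\beta)$ of a polynomial-time algorithm for either task satisfies
\[
c_1\,\frac{2^\beta}{\beta}\ \le\ e(\beta)\ \le\ c_2\,\frac{2^\beta\log\beta}{\beta}
\]
for all large $\beta$, where $c_1,c_2>0$ are constants (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
Thus enumeration can be beaten by an unbounded factor in the exponent, but the exponent must grow exponentially in $\beta$.
Restricting the number of candidate variables does not remove the difficulty (Theorem~\ref{thm:np}).

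\section{Connections to Related Work}

Stagings of binary variables are partitions of a hypercube into subcubes.
Alon, Balogh and Potapov \cite{ABP} studied their number, and sharper estimates were recently obtained in \cite{GKW,Deng}.
For $p$ variables with $d$ states and fixed $\beta$, Tarannikov \cite[Corollary~3]{Tar} proved that the number of stagings is $(1+o(1))p^{(d^\beta-1)/(d-1)}$.
The running time in \cite[Theorem~2]{RMS} contains this number as a factor.
We know of no earlier algorithm for arbitrary stage scores with a smaller exponent, and of no earlier lower bound for the problem.

Exact methods exist for several neighboring kinds of local structure.
Hyttinen et al.\ \cite{HPKC} use branch and bound for labeled directed acyclic graphs, and Talvitie, Eggeling and Koivisto \cite{TEK} use dynamic programming for decision trees.
Leonelli \cite{Leo} allows arbitrary partitions of the parent configurations, and for a binary response he optimizes the BIC in time quadratic in the number of configurations.
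CStree stagings lie between decision trees and arbitrary partitions.
Both of those classes can be optimized in time polynomial in the size of the contingency table, while Theorem~\ref{thm:np} shows that the intermediate class is NP-hard.
This resembles the hardness of minimizing a disjunctive normal form from its truth table \cite{AHMPS}.
There, however, the subcubes may overlap, and it is their number that is bounded.

Our proofs use several known ideas.
The lower bound follows the embedding method of Marx \cite{Marx}, in the form based on Bene\v s networks due to Curticapean, D\"oring, Neuen and Wang \cite{CDNW}.
We lay out the network in the manner of the cube-connected cycles \cite{PV}.
The partition in Example~\ref{ex:five} is a standard example; see \cite{Fil} for such irreducible partitions.
The algorithm expands a count into homomorphism counts and evaluates them by treewidth, following Curticapean, Dell and Marx \cite{CDM}.
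Lemma~\ref{lem:hall} is a variant of Tarsi's lemma \cite{AL}, and our separators are found by coordinate sampling as in \cite{IM}.
The new ingredients are the treewidth bound (Theorem~\ref{thm:tw}) and the realization of a routing network by a data set.

\section{Models}

The score of a CStree is a product over its variables, so we fix one response variable $Y$.
Let $X_1,\dots,X_p$, with $p\ge2$, be its candidate context variables.
In the notation of \cite{RMS}, these are the elements of $K_i$ that precede $Y$.
The variable $X_j$ has $d_j$ states, where $2\le d_j\le d$.
Let $\cX$ be the joint state space and $\mu$ the uniform measure on it.

A \emph{literal} is a statement $X_j=v$.
A \emph{context} $C$ is a set of literals on distinct variables, and $C$ \emph{mentions} those variables.
Its \emph{stage} $[C]\subseteq\cX$ is the set of outcomes satisfying all its literals.
We write $\mu(C)$ for $\mu([C])$.
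Two contexts \emph{conflict} at a variable if they assign it different values.
Their stages are disjoint exactly when they conflict somewhere.

A \emph{staging} is a set $\s$ of contexts whose stages partition $\cX$.
Equivalently, the contexts conflict pairwise and their measures sum to one.
Let $\cS_{p,\beta}$ be the set of stagings in which every context has at most $\beta$ literals, where $\beta\ge2$.
This is Assumption~1 of \cite{RMS}.
Each stage then has measure at least $d^{-\beta}$, so there are at most $d^\beta$ stages.
The \emph{co-occurrence graph} $G(\s)$ has the variables mentioned in $\s$ as vertices, two being adjacent when some context mentions both.

\section{Scoring CStrees and the Cost of Context Size}\label{sec:score}

Suppose that each context $C$ with $|C|\le\beta$ has a score $z_C>0$.
The score of a staging is the product of the scores of its contexts.
Put
\[
Z=\sum_{\s\in\cS_{p,\beta}}\ \prod_{C\in\s}z_C,
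\qquad
Z^*=\max_{\s\in\cS_{p,\beta}}\ \prod_{C\in\s}z_C .
\]
Up to a known factor, the \emph{local ordering score} of \cite{RMS} is $Z/|\cS_{p,\beta}|$.
Its denominator is the value of $Z$ when every $z_C$ equals one.
The exact optimization phase of CSlearn finds a staging attaining $Z^*$.

\begin{theorem}\label{thm:upper}
There are an absolute constant $c$ and a computable function $f$ such that, for arbitrary positive scores, $Z$ and a staging attaining $Z^*$ can be computed with
\[
f(\beta,d)\;p^{\,c\,d^{\beta+1}\log\beta/\beta}
\]
arithmetic operations and comparisons.
\end{theorem}

For the lower bounds all variables, including $Y$, are binary, and the scores come from a data set of $n\ge2$ observations.
Let $N_0,N_1$ count the observations in $[C]$ with $Y=0$ and $Y=1$.
The maximized log-likelihood on this stage is
\[
\hat L(C)=\sum_{y:\,N_y>0}N_y\log\frac{N_y}{N_0+N_1}.
\]
We call a scoring rule \emph{regular} if there is a constant $\kappa$ such that, for all data sets and all contexts with $|C|\le\beta$,
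\begin{equation}\label{eq:regular}
|\log z_C-\hat L(C)|\le\kappa(\beta+\log n).
\end{equation}
Maximum likelihood, AIC and BIC are clearly regular.
The CS-BDeu score \cite{HSS} used by CSlearn is
\begin{equation}\label{eq:bdeu}
z_C=\frac{B(\alpha+N_0,\alpha+N_1)}{B(\alpha,\alpha)},
\qquad \alpha=\frac{\alpha_0\,\mu(C)}2,
\end{equation}
where $B$ is the beta function.
It is regular for each fixed $\alpha_0>0$ by Lemma~\ref{lem:regular}.

Fix a regular rule and $\varepsilon\in(0,1)$.
We consider the following relaxed tasks, whose input is the data set.
\begin{enumerate}
\item[(O)] Find a staging in $\cS_{p,\beta}$ whose log score is at least $\log Z^*-n^{1-\varepsilon}$.
\item[(S)] Estimate $\log Z$, or $\log(Z/|\cS_{p,\beta}|)$, with additive error at most $n^{1-\varepsilon}$.
\end{enumerate}
ETH \cite{IPZ} asserts that, for some $\delta>0$, satisfiability of 3-CNF formulas in $\nu$ variables cannot be decided in time $O(2^{\delta\nu})$.

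\begin{theorem}\label{thm:lower}
Assume ETH.
There are $c>0$ and $\beta_0$ such that, for each fixed $\beta\ge\beta_0$, neither \textup{(O)} nor \textup{(S)} can be solved in time $O\big((n+p)^{c\,2^\beta/\beta}\big)$.
\end{theorem}

CSlearn can also limit the number of candidate variables through a preliminary graph estimate.
The next result shows that hardness persists when that number barely exceeds $\beta$.

\begin{theorem}\label{thm:np}
When $\beta$ is part of the input, \textup{(O)} and \textup{(S)} are NP-hard.
This holds even if $p\le\beta+O(1)$, $n\le2^{O(\beta)}$, and the input includes the full contingency table.
Under ETH, such instances cannot be solved in time $2^{o(2^\beta/\beta)}$.
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:np} are proved in Section~\ref{sup:lower} of the Supplement.

\begin{remark}
For rational $\alpha_0$, the scores \eqref{eq:bdeu} are ratios of rising factorials.
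They have a common denominator whose bit length is polynomial in $n$ and $(dp)^\beta$.
The algorithm below only forms polynomials of degree at most $d^\beta$ in the scores.
Hence its bit complexity has an exponent of the same order as in Theorem~\ref{thm:upper}, and the upper and lower bounds apply to the same computational problem.
\end{remark}

\section{A Scoring Algorithm}\label{sec:alg}

The algorithm has two phases.
The first depends only on $\beta$ and $d$, and writes $Z$ as a signed sum of simpler quantities.
The second evaluates them by variable elimination.

\subsection{Pattern Phase.}

A \emph{template} $\tau$ is a list of $m\le d^\beta$ \emph{rows}, where row $i$ is a list of $b_i\le\beta$ \emph{slots}.
Each slot carries a \emph{type} in $\{2,\dots,d\}$ and a \emph{value}, which is a state of a variable with that many states.
The measure of a row is the product of the reciprocals of its types.
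We require the measures of the rows to sum to one.

A \emph{filling} $\phi$ assigns to each slot a variable $X_j$ such that $d_j$ is the type of the slot.
It is \emph{proper} if it is injective on every row.
In that case each row becomes a context, and $w(\phi)$ denotes the product of the scores of these contexts.
For an improper filling we set $w(\phi)=0$.

We consider equivalence relations on the slots that relate only slots of equal type, and write $\sigma\le\rho$ if $\sigma$ refines $\rho$.
Such a relation is \emph{proper} if it relates no two distinct slots of one row.
It is \emph{separating} if any two distinct rows contain related slots with different values.
A \emph{pattern} is a proper separating relation.
Regarding the classes of a pattern $\rho$ as variables turns the rows into a staging $\s_\rho$.

Let $\ker\phi$ relate the slots that receive the same variable.
The rows of a filled template list the contexts of a staging exactly when $\ker\phi$ is a pattern.
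Each staging arises once for every way of ordering its contexts and the literals within them.
With $a(\tau)=m!\prod_ib_i!$, this gives
\[
Z=\sum_\tau\frac1{a(\tau)}\sum_{\phi:\ \ker\phi\text{ is a pattern}}w(\phi).
\]
Let $\mathcal M(\tau)$ be the set of minimal patterns of $\tau$.
For a proper filling, $\ker\phi$ is a pattern if and only if $\sigma\le\ker\phi$ for some $\sigma\in\mathcal M(\tau)$.
Inclusion--exclusion therefore yields
\begin{equation}\label{eq:expansion}
Z=\sum_\tau\frac1{a(\tau)}\sum_{\emptyset\ne I\subseteq\mathcal M(\tau)}(-1)^{|I|+1}\hom\Big(\bigvee I\Big),
\qquad
\hom(\rho)=\sum_{\phi:\ \rho\le\ker\phi}w(\phi),
\end{equation}
where the join $\bigvee I$ is the equivalence relation generated by the members of $I$.
An improper join contributes zero.
A proper join is a pattern, and we call such a pattern \emph{linked}.
In particular, minimal patterns are linked.
The first phase lists the terms of \eqref{eq:expansion} by exhaustive search.

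\subsection{Elimination Phase.}

The reason for expanding in minimal patterns is the following structural result, proved in Section~\ref{sup:tw} of the Supplement.

\begin{theorem}\label{thm:tw}
For every linked pattern $\rho$, the graph $G(\s_\rho)$ has treewidth $O(d^{\beta+1}\log\beta/\beta)$, with an absolute implied constant.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In $\hom(\rho)$, each class of $\rho$ ranges independently over at most $p$ variables.
The summand is a product of one factor per row.
This factor is the score of the resulting context, or zero if a variable is repeated in the row.
It depends only on the classes meeting the row, and these form a clique of $G(\s_\rho)$.
If the graph has treewidth $t$, variable elimination \cite[Chapter~9]{KF} evaluates $\hom(\rho)$ with $O(\beta d^\beta p^{t+1})$ operations.
The number of terms in \eqref{eq:expansion}, and the cost of finding optimal elimination orders, depend only on $\beta$ and $d$.
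Theorem~\ref{thm:tw} now gives the bound for $Z$.

Similarly, $Z^*$ is the maximum of $w(\phi)$ over all $\tau$, all $\sigma\in\mathcal M(\tau)$ and all $\phi$ with $\sigma\le\ker\phi$.
Max-product elimination computes this value and a maximizing filling within the same bound.
The filling has positive weight, so it is proper and gives a staging.
\end{proof}

\begin{remark}
A relocation move in the Markov chain of CSlearn uses a number of local ordering scores linear in the number of variables.
Computing them when needed by Theorem~\ref{thm:upper} runs the same chain, with the same stationary distribution, for any $\beta$.
We make no claim about its mixing time.
\end{remark}

\subsection{Certifying an Optimum for Well-specified Data.}

Theorem~\ref{thm:lower} concerns the worst case.
On favorable data, a much smaller computation finds an optimal staging and certifies it.
Consider the linear program in variables $\lambda_C\ge0$, for $|C|\le\beta$, given by
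\begin{equation}\label{eq:lp}
\text{maximize}\quad\sum_C\lambda_C\log z_C
\qquad\text{subject to}\quad\sum_C\lambda_C\mathbf 1_{[C]}=1\ \text{ on }\cX .
\end{equation}
Its integral points are the stagings, so an integral optimum attains $Z^*$.
Similar relaxations appear in query complexity \cite{JK} and in learning directed acyclic graphs \cite{JSGM}.

\begin{proposition}\label{prop:lp}
The program \eqref{eq:lp} can be written with at most $(dp+1)^\beta$ variables and equations.
Suppose that $Y$ is binary and the data are drawn independently from a fixed positive distribution.
Suppose also that $P(Y=1\mid\mathbf X)$ is constant on each stage of some $\s^*\in\cS_{p,\beta}$, with distinct values on distinct stages.
Then, for the score \eqref{eq:bdeu}, the indicator vector of $\s^*$ is the unique optimum with probability tending to one as $n\to\infty$.
\end{proposition}

The proof is in Section~\ref{sup:scores} of the Supplement.

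\section{Discussion}

Context size plays the statistical role of the number of parents in a directed acyclic graph, but its computational role is very different.
For binary variables and under ETH, the exponent of scoring is $2^\beta/\beta^{1-o(1)}$.
Consequently, no solution of the enumeration problem posed in \cite{RMS} can make the local computations of CSlearn scale like $p^{O(\beta)}$ on all data sets.
A method with that scaling must restrict the stagings, for instance to decision trees, or rely on properties of the data, as in Proposition~\ref{prop:lp}.

Our bounds are asymptotic in $\beta$, and the function $f$ in Theorem~\ref{thm:upper} is very large.
They do not decide what is practical for a particular small $\beta$.
It remains open whether the factor $\log\beta$ can be removed; it enters only through Lemma~\ref{lem:light}.
We have also not proved a lower bound of order $d^\beta/\beta$ for $d>2$.

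\begin{thebibliography}{99}\small
\bibitem{AL} R.~Aharoni and N.~Linial. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. \emph{J. Combin. Theory Ser. A} 43, 1986.
\bibitem{AHMPS} E.~Allender, L.~Hellerstein, P.~McCabe, T.~Pitassi and M.~Saks. Minimizing disjunctive normal form formulas and $AC^0$ circuits given a truth table. \emph{SIAM J. Comput.} 38, 2008.
\bibitem{ABP} N.~Alon, J.~Balogh and V.~N.~Potapov. Partitioning the hypercube into smaller hypercubes. arXiv:2401.00299, 2024.
\bibitem{Benes} V.~E.~Bene\v s. Permutation groups, complexes, and rearrangeable connecting networks. \emph{Bell System Tech. J.} 43, 1964.
\bibitem{CDM} R.~Curticapean, H.~Dell and D.~Marx. Homomorphisms are a good basis for counting small subgraphs. \emph{STOC}, 2017.
\bibitem{CDNW} R.~Curticapean, S.~D\"oring, D.~Neuen and J.~Wang. Can you link up with treewidth? arXiv:2410.02606, 2024.
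\bibitem{Deng} J.~Deng. Counting subcube partitions with a bound on the dimension. arXiv:2612.24354, 2026.
\bibitem{DS} E.~Duarte and L.~Solus. Representation of context-specific causal models with observational and interventional data. arXiv:2101.09271, 2021.
\bibitem{Fil} Y.~Filmus, E.~Hirsch, S.~Kurz, F.~Ihringer, A.~Riazanov, A.~Smal and M.~Vinyals. Irreducible subcube partitions. \emph{Electron. J. Combin.} 30, 2023.
\bibitem{FG} J.~Flum and M.~Grohe. \emph{Parameterized Complexity Theory}. Springer, 2006.
\bibitem{GKW} Guo, Kuang and Wang. On some problems of subcube partitions. arXiv:2612.06977, 2026.
\bibitem{HSS} C.~Hughes, P.~Strong and A.~Shenvi. Score equivalence for staged trees. arXiv:2206.15322, 2022.
\bibitem{HPKC} A.~Hyttinen, J.~Pensar, J.~Kontinen and J.~Corander. Structure learning for Bayesian networks over labeled DAGs. \emph{PGM}, 2018.
\bibitem{IPZ} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.} 63, 2001.
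\bibitem{IM} P.~Indyk and R.~Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. \emph{STOC}, 1998.
\bibitem{JSGM} T.~Jaakkola, D.~Sontag, A.~Globerson and M.~Meila. Learning Bayesian network structure using LP relaxations. \emph{AISTATS}, 2010.
\bibitem{JK} R.~Jain and H.~Klauck. The partition bound for classical communication complexity and query complexity. \emph{CCC}, 2010.
\bibitem{KF} D.~Koller and N.~Friedman. \emph{Probabilistic Graphical Models}. MIT Press, 2009.
\bibitem{Leo} M.~Leonelli. Staged directed acyclic graphs for context-specific causal discovery in health data. arXiv:2612.32378, 2026.
\bibitem{Marx} D.~Marx. Can you beat treewidth? \emph{Theory Comput.} 6, 2010.
\bibitem{PV} F.~P.~Preparata and J.~Vuillemin. The cube-connected cycles: a versatile network for parallel computation. \emph{Comm. ACM} 24, 1981.
\bibitem{RMS} F.~L.~Rios, A.~Markham and L.~Solus. Scalable structure learning for sparse context-specific systems. arXiv:2402.07762, 2024.
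\bibitem{TEK} T.~Talvitie, R.~Eggeling and M.~Koivisto. Learning Bayesian networks with local structure, mixed variables, and exact algorithms. \emph{Internat. J. Approx. Reason.} 115, 2019.
\bibitem{Tar} Y.~Tarannikov. On the number of partitions of the hypercube $\mathbf Z_q^n$ into large subcubes. arXiv:2411.04479, 2024.
\end{thebibliography}

\clearpage
\appendix
\begin{center}\large SUPPLEMENT\end{center}

Section~\ref{sup:tw} proves Theorem~\ref{thm:tw}.
Section~\ref{sup:lower} proves Theorems~\ref{thm:lower} and~\ref{thm:np}.
Section~\ref{sup:scores} contains the calculations for the CS-BDeu score.

\section{Separating the Variables of a Sparse Staging}\label{sup:tw}

We regard contexts as sets of literals, with distance $|C\triangle C'|$.
We will show that the contexts mentioning a rarely used variable nearly agree, whereas most pairs of contexts are far apart.
A small random sample of literals then distinguishes most pairs of contexts while cutting through few variables.

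\begin{lemma}\label{lem:hall}
Let $\s$ be a staging, and let $\Lambda$ be a set of literals each of which belongs to some context of $\s$.
Then at least $|\Lambda|/d$ contexts of $\s$ contain a literal of $\Lambda$.
\end{lemma}

\begin{proof}
Choose $\Lambda'\subseteq\Lambda$ consisting of at least $|\Lambda|/d$ literals on distinct variables.
For $\ell\in\Lambda'$, let $C_\ell\in\s$ minimize $|C\cap\Lambda'|$ among the contexts containing $\ell$.
It suffices to show that the $C_\ell$ are distinct.

Suppose that $C_{\ell_1}=C_{\ell_2}=C$, where $\ell_1,\ell_2$ are on distinct variables $y_1,y_2$.
Choose $x\in[C]$ satisfying no literal of $\Lambda'\setminus C$.
Let $x^1$ and $x^2$ be obtained from $x$ by changing $y_1$ and $y_2$, respectively, and let $x^{12}$ be obtained by making both changes.
Let $C^1,C^2\in\s$ be the contexts satisfied by $x^1,x^2$.

The outcome $x^1$ satisfies fewer than $|C\cap\Lambda'|$ literals of $\Lambda'$.
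By minimality of $C_{\ell_2}$, we have $\ell_2\notin C^1$.
Since $x^1$ satisfies $\ell_2$, the context $C^1$ does not mention $y_2$, and hence $x^{12}\in[C^1]$.
Symmetrically, $C^2$ does not mention $y_1$, and $x^{12}\in[C^2]$.
So $C^1=C^2$, and this context mentions neither variable.
Its stage therefore contains $x$, which forces it to equal $C$.
But $C$ mentions both variables, a contradiction.
\end{proof}

For a variable $y$ of a staging, let $m_y$ be the number of contexts mentioning it.
Call a literal \emph{unsettled for $y$} if it belongs to some, but not all, of these contexts.
The next lemma is the only place where we use that a pattern is linked.

\begin{lemma}\label{lem:local}
If $\rho$ is linked and $y$ is a variable of $\s_\rho$, then at most $2d\,m_y$ literals are unsettled for $y$.
\end{lemma}

\begin{proof}
Write $\rho=\bigvee I$, where $I$ is a set of minimal patterns.
Let $C_i$ be the context of row $i$ in $\s_\rho$, and let $C_i^\sigma$ be its context in $\s_\sigma$ for $\sigma\in I$.
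Each $\sigma$-class lies in a $\rho$-class.
This projects the literals of $\s_\sigma$ to those of $\s_\rho$, and it maps $C_i^\sigma$ bijectively onto $C_i$.

Let $R$ be the set of the $m_y$ rows with a slot in the class $y$.
For $i\in R$ and $\sigma\in I$, let $\tilde y$ be the $\sigma$-class of that slot.
Let $Q_i^\sigma$ be $C_i^\sigma$ with its literal on $\tilde y$ deleted, and put
\[
F_\sigma(i)=\{j:[C_j^\sigma]\cap[Q_i^\sigma]\ne\emptyset\}.
\]
This set consists of $i$ and the rows $j$ for which $C_j^\sigma$ and $C_i^\sigma$ conflict only at $\tilde y$.
In particular $F_\sigma(i)\subseteq R$, and the relation $j\in F_\sigma(i)$ is symmetric.
Moreover,
\begin{equation}\label{eq:induced}
\{C_j^\sigma\setminus Q_i^\sigma:\ j\in F_\sigma(i)\}
\end{equation}
is a staging of the variables not mentioned by $Q_i^\sigma$, with one context for each $j$.

Join $i,j\in R$ when $j\in F_\sigma(i)$ for some $\sigma\in I$.
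We claim that this graph is connected.
First consider the rows meeting a single $\sigma$-class $\tilde y\subseteq y$.
Suppose they could be divided into two nonempty sets with no edge between them.
Then any two rows on opposite sides would conflict in $\s_\sigma$ at a variable other than $\tilde y$.
Splitting $\tilde y$ accordingly would give a finer pattern, contrary to the minimality of $\sigma$.
So these rows are connected.
By the definition of the join, any two slots of $y$ are connected by a chain of overlapping classes of members of $I$.
The claim follows.

Fix $i_0\in R$ and let $\Lambda=\bigcup_{i\in R}C_i\setminus C_{i_0}$.
Start with $O=\{i_0\}$.
While $O\ne R$, choose $i\in O$ and $\sigma\in I$ with $F_\sigma(i)\not\subseteq O$, and add $F_\sigma(i)$ to $O$.
Suppose that such a step adds $r$ literals to $\bigcup_{j\in O}C_j$.
Lift each of them to a literal of some $C_j^\sigma$ with $j\in F_\sigma(i)$.
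The lifts are distinct.
None belongs to $Q_i^\sigma$, since the literals of $Q_i^\sigma$ project into $C_i$.
By Lemma~\ref{lem:hall} applied to \eqref{eq:induced}, at least $r/d$ rows of $F_\sigma(i)$ contain a lift.
None of these rows was previously in $O$.
Summing over the steps gives $|\Lambda|\le d(m_y-1)$.

It remains to count the unsettled literals $\ell\in C_{i_0}$ on variables other than $y$.
For such a literal, connectivity gives $i,j\in R$ and $\sigma\in I$ with $i\in F_\sigma(j)$, $\ell\in C_i$ and $\ell\notin C_j$.
Let $\tilde u$ be the variable of the lift of $\ell$ in $C_i^\sigma$.
Then $C_j^\sigma$ does not mention $\tilde u$: the same value would give $\ell\in C_j$, and a different value would give a second conflict.
Take an outcome in $[C_i^\sigma]\cap[Q_j^\sigma]$ and change its value at $\tilde u$.
The new outcome remains in $[Q_j^\sigma]$, so it lies in $[C_k^\sigma]$ for some $k\in F_\sigma(j)$ with $k\ne i$.
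The contexts $C_k^\sigma$ and $C_i^\sigma$ must conflict, and they can do so only at $\tilde u$.
Hence $C_k$ contains a literal on the same variable as $\ell$ with a different value, and this literal lies in $\Lambda$.

Distinct choices of $\ell$ are on distinct variables, so there are at most $|\Lambda|$ of them.
Including the literal of $C_{i_0}$ on $y$, there are at most $2|\Lambda|+1\le2d\,m_y$ unsettled literals.
\end{proof}

In the next two lemmas, $\s$ is any staging whose contexts have at most $\beta$ literals.
Let $u_y$ be the total measure of the contexts mentioning $y$.
Call $y$ \emph{heavy} if $u_y>\beta^2d^{-\beta}$, and \emph{light} otherwise.

\begin{lemma}\label{lem:light}
There are at most $d^\beta/\beta$ heavy variables, and $\sum_{y\text{ light}}m_y\le3d^\beta\log_2\beta$.
\end{lemma}

\begin{proof}
The first assertion follows from $\sum_yu_y=\sum_{C\in\s}|C|\mu(C)\le\beta$.

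For the second, let $T$ be the set of light variables mentioned by some $C\in\s$, and suppose $T\neq\emptyset$.
Delete their literals from $C$ to obtain a context $Q$.
A context of $\s$ whose stage meets $[Q]$ either equals $C$ or conflicts with $C$ at a variable of $T$.
In both cases it mentions a variable of $T$.
Therefore
\[
2^{|T|}d^{-\beta}\le\mu(Q)\le\sum_{y\in T}u_y\le\beta^3d^{-\beta},
\]
so $|T|\le3\log_2\beta$.
Now sum over the at most $d^\beta$ contexts.
\end{proof}

\begin{lemma}\label{lem:ball}
For each $C\in\s$, at most $d^{0.7\beta}$ contexts $C'\in\s$ satisfy $|C\triangle C'|\le\beta/8$.
\end{lemma}

\begin{proof}
The intersection $Q=C\cap C'$ can be chosen in at most $\sum_{j\le\beta/8}\binom\beta j\le2^{0.55\beta}$ ways, by the entropy bound for binomial sums.
For a fixed $Q$, the stages $[C']$ are disjoint subsets of $[Q]$, each of measure at least $d^{-\beta/8}\mu(Q)$.
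So there are at most $d^{\beta/8}$ of them.
Finally, $2^{0.55\beta}d^{\beta/8}\le d^{0.7\beta}$.
\end{proof}

We use the following standard criterion, which goes back to Robertson and Seymour; see \cite[Section~11.2]{FG}.
Suppose that for every set $W$ of $2t+1$ vertices of a graph, one can delete at most $t$ vertices so that each remaining component contains at most $|W|/2$ vertices of $W$.
Then the graph has treewidth at most $3t$.

\begin{proof}[Proof of Theorem~\ref{thm:tw}]
The graph has at most $\beta d^\beta$ vertices, so we may assume $\beta>32$.
Put
\[
t=\lceil400\,d^{\beta+1}\log_2\beta/\beta\rceil,
\]
and let $W$ be a set of $2t+1$ variables of $\s_\rho$.
Select each literal independently with probability $32/\beta$.
The \emph{signature} of a context is its set of selected literals.

Let $D$ be the set of light variables for which some unsettled literal is selected.
By Lemmas~\ref{lem:local} and~\ref{lem:light},
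\[
\mathbb E|D|\le\frac{32}\beta\sum_{y\text{ light}}2d\,m_y\le192\,d^{\beta+1}\log_2\beta/\beta .
\]
Let $D^+$ consist of $D$ and all heavy variables.
By Markov's inequality and Lemma~\ref{lem:light}, $|D^+|\le t$ with probability at least $1/2$.

For each $y\in W$, fix in advance a context $C_y$ mentioning $y$.
Each context is used at most $\beta$ times.
By Lemma~\ref{lem:ball}, for each $y\in W$ the number of $y'\in W$ with $|C_y\triangle C_{y'}|\le\beta/8$ is at most $\beta d^{0.7\beta}\le|W|/32$.
For any other $y'$, the probability that $C_y$ and $C_{y'}$ have the same signature is at most $(1-32/\beta)^{\beta/8}\le e^{-4}<1/32$.
The expected number of ordered pairs $(y,y')\in W^2$ with equal signatures is thus at most $|W|^2/16$.
With probability at least $3/4$ there are at most $|W|^2/4$ such pairs.
In that event, no signature is shared by more than $|W|/2$ elements of $W$.

Fix a selection for which both events hold, and delete $D^+$.
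If $y$ remains, all contexts mentioning $y$ have the same signature.
Adjacent variables are mentioned by a common context, so this signature is constant on each remaining component.
Each component therefore contains at most $|W|/2$ vertices of $W$, and the treewidth is at most $3t$.
\end{proof}

\section{Constructing Hard Data Sets}\label{sup:lower}

We reduce from 3-coloring graphs of maximum degree four.
This problem is NP-complete.
Under ETH, there is $\delta>0$ such that it cannot be solved in time $O(2^{\delta\nu})$ on graphs with $\nu$ vertices \cite[Theorem~3.1]{CDNW}.
Throughout this section $\beta\ge9$, $a=\beta-4$ and $q=2^\beta$.

\subsection{Routing in the Address Cube}

Call the elements of $\{0,1\}^a$ \emph{addresses}.
An address is even or odd according to its number of ones.
A \emph{network instance} consists of
\begin{itemize}
\item an integer $N\ge2$;
\item four perfect matchings $M_\xi$ of the $a$-dimensional hypercube, indexed by $\xi\in\{0,1\}^2$ and not necessarily distinct;
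\item a relation $R_e\subseteq[N]^2$ for each edge $e$ of their union, where $[N]=\{1,\dots,N\}$.
\end{itemize}
We write edges as $e=(h,h')$ with $h$ even.
A \emph{solution} is a map $g$ from the addresses to $[N]$ with $(g(h),g(h'))\in R_e$ for every edge.

\begin{lemma}\label{lem:route}
Let $G$ have $\nu\ge1$ vertices and maximum degree four, and put $N=3^{24\lceil64\beta\nu/q\rceil}$.
In time polynomial in $\nu$, $q$ and $N$, one can construct a network instance with this $N$ that has a solution if and only if $G$ is 3-colorable.
\end{lemma}

\begin{proof}
Let $b=\lceil\log_2(2a)\rceil$ and $k=a-b$.
Then $k\ge1$, $2^b\ge2k$ and $2^k\ge q/(64\beta)$.
Identify $\{0,1\}^b$ with the integers modulo $2^b$ by a cyclic Gray code, so that consecutive integers differ in one coordinate.
Write addresses as $(u,t)$ with $u\in\{0,1\}^k$ and $0\le t<2^b$.
Let $i(0),\dots,i(2k-2)$ be the sequence $1,\dots,k-1,k,k-1,\dots,1$, and put $i(t)=1$ for the remaining $t$.

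The first matching joins $(u,t)$ to $(u,t+1)$ for even $t$, and the second does so for odd $t$.
The third joins $(u,t)$ to $(u',t)$, where $u'$ is $u$ with coordinate $i(t)$ flipped.
The fourth equals the third.

Bene\v s' theorem \cite{Benes} states the following.
For each permutation $\pi$ of $\{0,1\}^k$ there are permutations $\pi_0=\mathrm{id},\pi_1,\dots,\pi_{2k-1}=\pi$ such that $\pi_t(u)$ and $\pi_{t+1}(u)$ agree outside coordinate $i(t)$, for all $u$ and $t$.
They can be found in time polynomial in $2^k$.
Put $\pi_t=\pi$ for $2k-1\le t\le2^b$.
For each $u$, the steps
\[
(\pi_t(u),t)\to(\pi_{t+1}(u),t)\to(\pi_{t+1}(u),t+1),\qquad 0\le t<2^b,
\]
with stationary steps omitted, form a walk from $(u,0)$ to $(\pi(u),0)$ along the matchings.
Each address lies on at most three of these $2^k$ walks.

Give each vertex of $G$ a home address $(u,0)$, with at most $r=\lceil64\beta\nu/q\rceil$ vertices per home.
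Orient the edges of $G$ arbitrarily.
The pairs consisting of the homes of a tail and of its head form a bipartite multigraph of maximum degree at most $4r$.
By K\H onig's edge-coloring theorem, it splits into $4r$ matchings.
Extend each to a permutation and apply the routing above.
Every edge of $G$ then has a walk between the homes of its endpoints, and each address lies on at most $12r$ of these walks.

Let $\Gamma_h$ be the set of endpoints of the edges whose walks visit $h$, so that $|\Gamma_h|\le24r$.
Fix a surjection from $[N]$ onto the maps $\Gamma_h\to\{1,2,3\}$.
For $e=(h,h')$, let $R_e$ require that the two maps properly color $G[\Gamma_h]$ and $G[\Gamma_{h'}]$ and agree on $\Gamma_h\cap\Gamma_{h'}$.

A proper coloring of $G$ gives a solution by restriction.
Conversely, the addresses $h$ with $v\in\Gamma_h$ form a union of walks through the home of $v$.
A solution therefore gives each non-isolated vertex $v$ a single color.
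Every edge of $G$ lies within some $\Gamma_h$, so this coloring is proper.
\end{proof}

\subsection{From Networks to Stagings}

We place a copy of Example~\ref{ex:five} on each edge of the network.
Given a set of colored points of $\cX$, call a staging \emph{homogeneous} if no stage contains two points of different colors.

\begin{lemma}\label{lem:gadget}
Given a network instance, put $p=\beta+1+2N$.
In time polynomial in $q$ and $N$, one can construct at most $4qN^2$ points of $\{0,1\}^p$, colored with at most $q$ colors, such that $\cS_{p,\beta}$ contains a homogeneous staging if and only if the instance has a solution.
\end{lemma}

\begin{proof}
\emph{The base staging.}
Start with $a+7$ binary variables: $a$ address bits, two selector bits, three padding bits, and two further bits $U,V$.
For an even address $h$ let $(W_h,W_h')=(U,V)$, and for an odd address let $(W_h,W_h')=(V,U)$.
Define the contexts
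\begin{align*}
A(h,w)&=\{\text{address}=h,\ \text{padding}=w,\ W_h=0\},\\
B(\xi,e,c)&=\{\text{address}\in e,\ \text{selector}=\xi,\ \text{third padding bit}=c,\ U=1,\ V=1\},\\
D(\xi,h)&=\{\text{address}=h,\ \text{selector}=\xi,\ W_h=1,\ W_h'=0\},
\end{align*}
for all $h$, $w\in\{0,1\}^3$, $\xi\in\{0,1\}^2$, $e\in M_\xi$ and $c\in\{0,1\}$.
The condition ``address $\in e$'' consists of $a-1$ literals, so each context has exactly $a+4=\beta$ literals.
For an outcome with address $h$, exactly one of the three cases $W_h=0$, $U=V=1$ and $(W_h,W_h')=(1,0)$ holds.
Since each $M_\xi$ is a perfect matching, these contexts form a staging $\mathbf b$, which has $q$ stages.
Give them distinct colors, except that $D(\xi,h)$ has the same color as $A(h,(\xi,0))$.

We claim that a context $Q$ with at most $\beta$ literals and a monochromatic stage belongs to $\mathbf b$.
If $[Q]$ lies in one stage of $\mathbf b$, then $Q$ contains all $\beta$ literals of that context and so equals it.
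Otherwise $[Q]$ lies in the union of the stages of some $A=A(h,(\xi,0))$ and $D=D(\xi,h)$, and meets both.
Then $Q$ does not mention $W_h$, and
\[
Q\cup\{W_h=0\}\supseteq A,\qquad Q\cup\{W_h=1\}\supseteq D.
\]
So $Q$ fixes the address, the padding, the selector and $W_h'$.
This takes $a+6>\beta$ literals, which proves the claim.

\emph{The points.}
Replace $U$ by copies $U_1,\dots,U_N$, and $V$ by copies $V_1,\dots,V_N$.
There are now $p$ variables.
A point is \emph{diagonal} if all its $U_i$ agree and all its $V_j$ agree.
We include all $8q$ diagonal points, each colored as the corresponding outcome of the base variables.

For each $\xi$, each $e=(h,h')\in M_\xi$ and each $(i,j)\notin R_e$, we also include a \emph{test point}.
It has address $h$, selector $\xi$ and padding $(\xi,0)$.
It has $U_i=V_j=1$, and all other copies are zero.
Its color is that of $D(\xi,h)$.
The test points are distinct, and none is diagonal because $N\ge2$.
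In total there are at most $8q+qN^2/8\le4qN^2$ points.

\emph{A solution gives a homogeneous staging.}
Let $g$ be a solution.
In $A(h,w)$, replace $W_h$ by its copy with index $g(h)$.
For $e=(h,h')\in M_\xi$, replace $U,V$ by $U_{g(h)},V_{g(h')}$ in each of $B(\xi,e,c)$, $D(\xi,h)$ and $D(\xi,h')$.
For each fixed address and selector, the same three cases as before apply, so the result is a staging.
Each diagonal point lies in a stage of its own color.
Now consider the test point for $\xi,e,i,j$.
We have $(g(h),g(h'))\ne(i,j)$.
If $g(h)\ne i$, the point lies in the modified $A(h,(\xi,0))$.
Otherwise $g(h')\ne j$, and it lies in the modified $D(\xi,h)$.
Both stages have the color of the test point.

\emph{A homogeneous staging gives a solution.}
Let $\s\in\cS_{p,\beta}$ be homogeneous.
If the stage of $C\in\s$ contains a diagonal point, erase the indices of the copies in $C$.
This gives a context $\bar C$ on the base variables that describes the diagonal points of $[C]$.
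By the claim, $\bar C\in\mathbf b$.
Since $|\bar C|=\beta\ge|C|$, each literal of $\bar C$ comes from exactly one literal of $C$.
The contexts $\bar C$ partition the base space.
Hence each member of $\mathbf b$ is $\bar C$ for exactly one $C\in\s$, which we call its lift.

Let $g(h)$ be the index of the copy of $W_h$ in the lift of $A(h,000)$.
Suppose that $h$ is an endpoint of $e\in M_\xi$.
The lifts of $A(h,000)$ and $B(\xi,e,0)$ must conflict.
They do not conflict at an address, selector or padding bit, so they use the same copy of $W_h$.
Thus, for $e=(h,h')$, the lift of $B(\xi,e,0)$ uses $U_{g(h)}$ and $V_{g(h')}$.
If $(g(h),g(h'))\notin R_e$, its stage contains the corresponding test point.
It also contains diagonal points, and their color is different.
This contradicts homogeneity, so $g$ is a solution.
\end{proof}

\subsection{From Colors to Scores}

\begin{lemma}\label{lem:data}
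There is a constant $c_0\ge1$, depending only on $\kappa$ and $\varepsilon$, with the following property.
A network instance can be decided in time $(qN)^{c_0}$ plus one call to \textup{(O)} or \textup{(S)}, on a data set with $p=\beta+1+2N$ and $n+p\le(qN)^{c_0}$.
\end{lemma}

\begin{proof}
Take the points of Lemma~\ref{lem:gadget}, with colors $\chi(x)\in\{0,\dots,q-1\}$.
Let $T$ be a positive integer to be chosen below.
For each point $x$, include $Tq$ observations with $\mathbf X=x$, of which $T\chi(x)$ have $Y=1$.
Then $n\le4q^2N^2T$.
Let $L^*$ be the log-likelihood obtained by using the success probability $\chi(x)/q$ at each point $x$.

For a staging $\s$, let $\theta_x$ be the proportion of observations with $Y=1$ in the stage of $x$.
Then
\[
L^*-\sum_{C\in\s}\hat L(C)
=Tq\sum_xD_{\mathrm{KL}}\big(\mathrm{Ber}(\chi(x)/q)\,\|\,\mathrm{Ber}(\theta_x)\big).
\]
This is zero if $\s$ is homogeneous.
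Otherwise some point has $|\chi(x)/q-\theta_x|\ge1/(2q)$, and Pinsker's inequality shows that it is at least $T/(2q)$.

By \eqref{eq:regular}, the log score of $\s$ is within $q\kappa(\beta+\log n)$ of $\sum_{C\in\s}\hat L(C)$.
Also $|\cS_{p,\beta}|\le(2p+1)^{\beta q}$.
Hence $\log Z$ and $\log(Z/|\cS_{p,\beta}|)$ are both within $\beta q\log(2p+1)$ of $\log Z^*$.
Put
\[
\Delta=q\kappa(\beta+\log n)+\beta q\log(2p+1)+n^{1-\varepsilon}.
\]
Since $n^{1-\varepsilon}\le4q^2N^2T^{1-\varepsilon}$, taking $T$ to be a sufficiently large fixed power of $qN$ ensures that $T/(2q)\ge4\Delta$.

If the instance has a solution, every valid answer to (S) is at least $L^*-\Delta$.
If it has none, every valid answer is at most $L^*-3\Delta$.
As $\Delta\ge1$, computing the threshold $L^*-2\Delta$ to within $1/2$ decides the instance.

If the instance has a solution, an answer to (O) has log score at least $L^*-\Delta$.
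A staging that is not homogeneous has log score at most $L^*-3\Delta$.
So the answer to (O) is homogeneous exactly when a solution exists, and this can be checked directly.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\beta\ge9$, and suppose that (O) or (S) can be solved in time $O((n+p)^\gamma)$ with $\gamma\ge1$.
By Lemmas~\ref{lem:route} and~\ref{lem:data}, after enlarging $c_0$ if necessary, 3-colorability can be decided in time
\[
O\big(\nu^{O(1)}(qN)^{c_0\gamma}\big)
=O\big(\nu^{O(1)}\,3^{1536\,c_0\gamma\beta\nu/2^\beta}\big),
\]
where the implied constants may depend on $\beta$ and $\gamma$.
Choose $c>0$ with $1536\,c_0c\log_23<\delta$.
Choose $\beta_0\ge9$ so that $c2^\beta/\beta\ge1$ for all $\beta\ge\beta_0$.
For $\gamma=c2^\beta/\beta$, the running time is $O(2^{\delta\nu})$, contradicting ETH.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Given a graph on $\nu$ vertices, take the least $\beta\ge9$ with $2^\beta\ge64\beta\nu$.
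Then $2^\beta/\beta=O(\nu)$ and $q=\nu^{O(1)}$, and $N=3^{24}$ is a constant.
The data set of Lemma~\ref{lem:data} has $p=\beta+O(1)$ and $n\le2^{O(\beta)}$.
Its contingency table has $2^{p+1}=O(q)$ cells.
The reduction therefore takes polynomial time, which proves NP-hardness.
An algorithm running in time $2^{o(2^\beta/\beta)}$ would decide 3-colorability in time $2^{o(\nu)}$.
\end{proof}

\section{Score Computations}\label{sup:scores}

\begin{lemma}\label{lem:regular}
For binary variables and fixed $\alpha_0>0$, the score \eqref{eq:bdeu} is regular.
\end{lemma}

\begin{proof}
A stage without observations has $z_C=1$ and $\hat L(C)=0$.
Otherwise $z_C$ is the mean of $\theta^{N_1}(1-\theta)^{N_0}$ under a $\mathrm{Beta}(\alpha,\alpha)$ prior, so $z_C\le e^{\hat L(C)}$.

By symmetry, assume that $\hat\theta=N_1/(N_0+N_1)\le1/2$.
On the interval $[\hat\theta+\frac1{8n},\hat\theta+\frac1{4n}]$, the likelihood is at least $(1-\frac1{2n})^ne^{\hat L(C)}\ge\frac12e^{\hat L(C)}$, and $\theta(1-\theta)\ge1/(32n)$.
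Log-convexity of the gamma function gives $B(\alpha,\alpha)\le2/\alpha$.
So the prior density on this interval is at least $\frac\alpha2(32n)^{-\alpha_0}$.
It follows that $z_C\ge\alpha(32n)^{-\alpha_0-1}e^{\hat L(C)}$.
Since $\alpha\ge\alpha_02^{-\beta-1}$, this proves \eqref{eq:regular}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lp}]
There are at most $(dp+1)^\beta$ contexts with at most $\beta$ literals.
For each variable, write the indicator of its last state as one minus the indicators of its other states.
This expands each $\mathbf 1_{[C]}$ in the indicators of contexts with at most $\beta$ literals that avoid all last states.
These indicators are linearly independent, so comparing coefficients gives the required equations.

Let $L_0(C)$ be the true conditional log-likelihood of the observations in $[C]$.
The sum $\sum_C\lambda_CL_0(C)$ is constant on the feasible set.
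So \eqref{eq:lp} minimizes $\sum_C\lambda_C\eta_C$, where $\eta_C=L_0(C)-\log z_C$.
By positivity and Stirling's formula, $\log z_C=\hat L(C)-\frac12\log n+O_P(1)$.

Call $C$ \emph{pure} if $[C]$ lies in a stage of $\s^*$.
For pure $C$, the central limit theorem gives $\hat L(C)-L_0(C)=O_P(1)$, so $\eta_C/\log n\to1/2$ in probability.
For any other $C$, the conditional distribution of $Y$ is not constant on $[C]$.
By the law of large numbers and strict concavity of entropy, $\eta_C/n$ then converges to a positive constant.

The feasible set is a polytope that does not depend on $n$.
It thus suffices to compare $\s^*$ with each of its finitely many other vertices $\lambda$.
If $\lambda$ gives positive weight to a context that is not pure, its cost is of order $n$.
Otherwise, integrating the constraint over the stage of $S\in\s^*$ gives $\sum_{C\supseteq S}\lambda_C\,\mu(C)/\mu(S)=1$.
Hence $\sum_{C\supseteq S}\lambda_C\ge1$, with equality only if $\lambda_S=1$.
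As $\lambda$ is not the indicator vector of $\s^*$, we obtain $\sum_C\lambda_C>|\s^*|$.
After division by $\log n$, the cost of $\lambda$ tends to $\frac12\sum_C\lambda_C$ and that of $\s^*$ tends to $\frac12|\s^*|$.
In both cases $\s^*$ has strictly smaller cost with probability tending to one.
\end{proof}

\end{document}
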